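\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ddr}{\mathrm{d}}
\newcommand{\edr}{\mathrm{e}}
\newcommand{\Fb}{\overline F}
\newcommand{\K}{\mathcal K}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Limiting behavior of the search cost moments for the move-to-front rule with general i.i.d.\ weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The move-to-front rule rearranges a list of $n$ items by placing each requested item first. When the popularities are normalized $\gamma$-stable weights, Leisen, Lijoi and Paroissin \cite{llp} showed that the $k$-th moment of the stationary search cost has a finite limit exactly when $\gamma<1/(k+1)$, and they computed this limit. Here the weights are positive and i.i.d.\ with an arbitrary fixed law, and the order $q>0$ is real. We prove that the $q$-th moment is bounded in $n$ if and only if a Matuszewska index of the tail of the weights is less than $1/(q+1)$. If the tail is regularly varying with index $-\gamma\in(-1,0)$, the moment converges to its stable value when $\gamma<1/(q+1)$, and otherwise we find its exact rate of divergence. Conversely, regular variation is forced by the convergence to a finite limit of a single factorial moment of any order, of a single moment of order at most one, or of the second moment.

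\medskip\noindent
\textbf{Keywords} problem of heaps $\cdot$ random discrete distribution $\cdot$ regular variation $\cdot$ Mercerian theorem

\noindent
\textbf{Mathematics Subject Classification} 60G57 $\cdot$ 60F05 $\cdot$ 26A12
\end{abstract}

\section{Introduction}
\label{sec:intro}

The problem of heaps goes back to Tsetlin \cite{tsetlin} and McCabe \cite{McCabe}. A heap contains $n$ items, and successive requests independently ask for item $i$ with probability $p_i$. After each request, the item that was asked for is put on top. The order of the heap is then an ergodic Markov chain, whose equilibrium is the size-biased order of the items \cite{donnelly}. The stationary search cost $S_n\in\{0,\ldots,n-1\}$ is the number of items lying above the requested one at equilibrium.
\\[1ex]
Random popularities were introduced by Kingman \cite{kingman}, who evaluated $\E[S_n]$ for the normalized increments of gamma and stable subordinators. Lijoi and Pr\"unster \cite{lp} treated other subordinators, and Barrera and Paroissin \cite{bp} gave the Laplace transform of $S_n$ for independent weights. From this transform Leisen, Lijoi and Paroissin \cite{llp} deduced that, for the increments of a $\gamma$-stable subordinator over $n$ equal intervals,
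\begin{equation}\label{eq:llp}
\lim_{n\to\infty}\E[S_n^k]=
\begin{cases}
\displaystyle\sum_{l=1}^k a_l^{(k)}\,\frac{(l!)^2}{(\frac1\gamma-l-1)_l}&\text{if }\gamma<\frac1{k+1},\\[8pt]
\infty&\text{otherwise}.
\end{cases}
\end{equation}
Here $a_l^{(k)}$ is a Stirling number of the second kind and $(a)_l=\Gamma(a+l)/\Gamma(a)$. Kume, Leisen and Lijoi \cite{kll} then found the limit law for general subordinators, together with a sufficient condition for the convergence of integer moments. For i.i.d.\ weights with finite mean the cost is much larger: Barrera, Huillet and Paroissin \cite{bhp2} showed that $S_n/n$ has a limit law.
\\[1ex]
By scaling, \eqref{eq:llp} is a statement about i.i.d.\ weights with one particular law. It does not say which other laws give bounded moments, how fast the moments grow when they diverge, or what their convergence reveals about the weights. We address these three questions for positive i.i.d.\ weights and any real order $q>0$.
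\begin{itemize}
\item With no assumption on the law, $\E[S_n^q]$ is bounded if and only if $\gamma^*<1/(q+1)$, where $\gamma^*$ is the tail index defined by \eqref{eq:index} below.
\item Formula \eqref{eq:llp} holds on the whole domain of attraction of the $\gamma$-stable law, and the value $\infty$ can be replaced there by an asymptotic equivalent. For stable weights with $\gamma=1/(k+1)$, for instance, $\E[S_n^k]\sim k\cdot k!\,\log n$.
\item The moments of all orders up to $q$ have finite limits if and only if the tail is regularly varying with index $-\gamma$ for some $\gamma\in[0,1/(q+1))$. When $q\le1$ or $q=2$, the $q$-th moment alone suffices. When $q$ is an integer, so does the $q$-th factorial moment.
\end{itemize}
Section~\ref{sec:model} describes the model and the closest earlier results. Section~\ref{sec:moments} contains the proofs, which lead to the main result, Theorem~\ref{thm:main}.

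\section{The model with i.i.d.\ weights}
\label{sec:model}

Let $w,w_1,w_2,\ldots$ be i.i.d.\ random variables with values in $(0,\infty)$, and set
\[
p_i=\frac{w_i}{w_1+\cdots+w_n},\qquad i=1,\ldots,n.
\]
Probabilities and expectations involving $S_n$ include the average over the weights. We write
\[
\Fb(x)=\P(w>x),\qquad \phi(s)=\E[\edr^{-sw}],\qquad \chi(s)=1-\phi(s).
\]
A common factor in the weights does not affect the $p_i$, so the model of \cite{llp} is the case $\phi(s)=\exp(-s^\gamma)$.

The function $\chi$ is an increasing concave bijection from $[0,\infty)$ to $[0,1)$. Let $u$ be its inverse, and put
\[
g(x)=\chi'(u(x))=\frac1{u'(x)},\qquad 0<x<1.
\]
Then $g$ is smooth, positive and decreasing, and $g(1-)=0$. Since $u$ is convex and $u(0)=0$, we have $u'(x)\le u(z)/(z-x)$ for $z>x$ and $u'(y)\ge u(y)/y$. Hence
\begin{equation}\label{eq:convex}
\frac{g(y)}{g(x)}\le\frac{y}{z-x}\,\frac{u(z)}{u(y)},\qquad 0<x<z\le y<1.
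\end{equation}
Throughout, $c$ and $C$ are positive constants that may change from line to line.
\\[1ex]
Two properties of the law of $w$ will matter. First, let $\gamma^*\in[0,\infty]$ be the infimum of those $a>0$ for which, for some $C$,
\begin{equation}\label{eq:index}
\Fb(x)\le C\lambda^a\,\Fb(\lambda x)\qquad\text{for all }x>0,\ \lambda\ge1.
\end{equation}
For unbounded $w$ this is the upper Matuszewska index of $1/\Fb$, see \cite[Chapter~2]{bgt}. For bounded $w$ it is infinite.

Second, for $\gamma\in[0,1]$, we say that condition $(R_\gamma)$ holds if
\[
\lim_{s\downarrow0}\frac{\chi(sv)}{\chi(s)}=v^\gamma\qquad\text{for every }v>0.
\]
For $\gamma<1$, condition $(R_\gamma)$ is equivalent to the regular variation of $\Fb$ with index $-\gamma$, and then $\chi(s)\sim\Gamma(1-\gamma)\Fb(1/s)$ \cite[Corollary~8.1.7]{bgt}. In that case Potter's bounds \cite[Theorem~1.5.6]{bgt} give $\gamma^*=\gamma$. For $0<\gamma<1$ the condition describes the domain of attraction of the positive $\gamma$-stable law. Condition $(R_1)$ covers all laws with finite mean, and some with infinite mean.

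If $(R_\gamma)$ holds with $\gamma>0$, then $u$ is regularly varying at $0$ with index $1/\gamma$. The monotone density theorem \cite[Section~1.7]{bgt} then yields, as $x\downarrow0$ and for each $t>0$,
\begin{equation}\label{eq:rvg}
g(x)\sim\frac{\gamma x}{u(x)},\qquad \frac{g(tx)}{g(x)}\to t^{-\beta},\qquad\text{where }\beta=\frac1\gamma-1.
\end{equation}

Several ingredients have precedents. The change of variable $x=\chi(s)$ underlies the limit law of \cite{bhp2}, and the finite mean case of Theorem~\ref{thm:main}(iii) follows from that law. Pitman and Tran \cite[Proposition~7]{pt} use this change of variable to describe a size-biased permutation through uniform order statistics. Our Proposition~\ref{prop:tail} is a formula of the same kind for the search cost. Convergence in distribution of $S_n$ in a stable domain of attraction can be read from \cite[Proposition~15]{pt} and the stick-breaking representation of \cite{ppy}, so our contribution there concerns the moments. For deterministic popularities of Zipf type, see Fill \cite{fill} and Jelenkovi\'c \cite{jel}.

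The closest converse known to us concerns $\P(S_n=0)=\E[\sum_ip_i^2]$, whose convergence to a positive limit forces regular variation \cite{fjt,mz}. Statements of this type are called Mercerian theorems \cite[Chapter~5]{bgt}. Our converse uses two standard devices, namely passage to the compact set of scaling limits and examination of an extremal element of that set. The work lies in finding maximum principles for the nonlinear equations that the moments produce.

\section{Moments of the stationary search cost}
\label{sec:moments}

We start from Theorem~2.2 of \cite{bp}, which builds on \cite{fh}. For identically distributed weights it reads as follows.

\begin{thm}[Barrera and Paroissin]\label{thm:bp}
For $0<\theta\le1$,
\[
\E[\theta^{S_n}]=n\int_0^\infty\!\!\int_t^\infty\phi''(v)\,
\bigl\{\phi(v)+\theta\,(\phi(v-t)-\phi(v))\bigr\}^{n-1}\,\ddr v\,\ddr t .
\]
\end{thm}

This transform can be inverted in a form that involves only ratios of values of $g$.

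\begin{prop}\label{prop:tail}
Let $U_1<\cdots<U_n$ be the order statistics of $n$ independent uniform variables on $(0,1)$. Then
\begin{equation}\label{eq:tail}
\P(S_n\ge k)=\E\left[\frac{g(U_{k+1})}{g(U_1)}\right],\qquad 1\le k\le n-1 .
\end{equation}
\end{prop}

\begin{proof}
In Theorem~\ref{thm:bp} put $x=\chi(v-t)$ and $y=\chi(v)$, so that $\ddr(v-t)=\ddr x/g(x)$ and $\phi''(v)\,\ddr v=-g'(y)\,\ddr y$. Adding the coefficients of $\theta^j$ for $j\ge k$, we get
\[
\P(S_n\ge k)=n\int_0^1\frac{\ddr x}{g(x)}\int_x^1(-g'(y))\sum_{j=k}^{n-1}\binom{n-1}{j}(y-x)^j(1-y)^{n-1-j}\,\ddr y .
\]
The sum vanishes at $y=x$, and its derivative in $y$ telescopes. Since $g(1-)=0$, integration by parts gives the integral of $g(y)/g(x)$ against
\begin{equation}\label{eq:density}
n(n-1)\binom{n-2}{k-1}(y-x)^{k-1}(1-y)^{n-1-k},\qquad 0<x<y<1 .
\end{equation}
This is the density of $(U_1,U_{k+1})$.
\end{proof}

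Fix a real number $q>0$. Multiplying \eqref{eq:tail} by $k^q-(k-1)^q$ and summing over $k$, we obtain
\begin{equation}\label{eq:moment}
\E[S_n^q]=n(n-1)\int_0^1(1-x)^{n-2}\int_x^1 D_n\Bigl(\frac{y-x}{1-x}\Bigr)\frac{g(y)}{g(x)}\,\ddr y\,\ddr x ,
\end{equation}
where $D_n(t)=\E[(B+1)^q-B^q]$ and $B$ is binomial with parameters $n-2$ and $t$. The argument of $D_n$ in \eqref{eq:moment} always lies between $y-x$ and $y$. The size of \eqref{eq:moment} will be governed by the quantities
\begin{equation}\label{eq:TA}
T(x)=\int_x^1y^{q-1}g(y)\,\ddr y,\qquad A(x)=\frac{T(x)}{x^qg(x)}=\frac{T(x)}{-xT'(x)} .
\end{equation}
We need two elementary lemmas.

\begin{lem}\label{lem:bin}
For $n\ge4$ and $0\le t\le1$, we have $c(1+nt)^{q-1}\le D_n(t)\le C(1+nt)^{q-1}$. Moreover, $D_n(t)\sim q(nt)^{q-1}$ uniformly as $nt\to\infty$.
\end{lem}

\begin{proof}
Let $\mu=(n-2)t$ and $V=(1+B)/(1+\mu)$. For every positive integer $l$,
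\[
\E[B(B-1)\cdots(B-l+1)]\le\mu^l,\qquad
\E\Bigl[\frac1{(B+1)\cdots(B+l)}\Bigr]\le\min\{1,\mu^{-l}\}.
\]
So, for each real $a$, $\E[V^a]$ is bounded above uniformly in $n$ and $t$. It is also bounded away from zero, because $\E[V^a]\,\E[V^{-a}]\ge1$. The ratio $\{(j+1)^q-j^q\}/(1+j)^{q-1}$ is positive for $j\ge0$ and tends to $q$, which gives the first claim. The second follows by uniform integrability, since $V\to1$ in probability as $\mu\to\infty$.
\end{proof}

\begin{lem}\label{lem:index}
Let $b>0$ and $a=1/(1+b)$. Then \eqref{eq:index} holds for some $C$ if and only if, for some $C$,
\begin{equation}\label{eq:gbound}
\frac{g(y)}{g(x)}\le C\Bigl(\frac xy\Bigr)^b,\qquad 0<x\le y<1 .
\end{equation}
\end{lem}

\begin{proof}
We show that both conditions are equivalent to
\begin{equation}\label{eq:chibound}
\chi(t)\le C(t/s)^a\chi(s),\qquad 0<s\le t .
\end{equation}
Since $\chi(s)=\int_0^\infty\edr^{-z}\Fb(z/s)\,\ddr z$, condition \eqref{eq:index} implies \eqref{eq:chibound}. For the converse let $M(s)=\E[\min\{sw,1\}]$, so that $(1-\edr^{-1})M\le\chi\le M$. For $L>1$, condition \eqref{eq:chibound} gives
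\[
cL^{-a}M(s)\le M(s/L)\le L^{-1}M(s)+\Fb(1/s).
\]
As $a<1$, a large value of $L$ yields $M(s)\le C\Fb(1/s)$. Also $\Fb(1/s)\le M(s)$. Thus $\chi(s)$ and $\Fb(1/s)$ are comparable for all $s>0$, and \eqref{eq:index} follows.

Next, \eqref{eq:chibound} says that $u(x)/u(y)\le C(x/y)^{1+b}$ for $0<x\le y<1$. By \eqref{eq:convex} with $z=2x$, this implies \eqref{eq:gbound} for $y\ge2x$. The case $y<2x$ follows from the monotonicity of $g$. Conversely, \eqref{eq:gbound} gives $u'(zx)\le C(x/y)^bu'(zy)$ for $0<z<1$. Integrating over $z$ returns the bound on $u(x)/u(y)$.
\end{proof}

We can now decide when a moment is bounded, whatever the law of the weights.

\begin{prop}\label{prop:bounded}
We have $\sup_n\E[S_n^q]<\infty$ if and only if $\gamma^*<1/(q+1)$.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:index}, the inequality $\gamma^*<1/(q+1)$ means that \eqref{eq:gbound} holds for some $b>q$. Suppose that it does. The ratio $U_1/U_{k+1}$ has the beta law with parameters $1$ and $k$, so Proposition~\ref{prop:tail} gives
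\begin{equation}\label{eq:uniform}
\P(S_n\ge k)\le C\,\frac{k!}{(1+b)_k}\le Ck^{-b}\qquad\text{for all }n\text{ and }k\ge1 .
\end{equation}
Hence $\E[S_n^q]$ is bounded.

Now suppose that $\E[S_n^q]$ is bounded. Let $n\ge4$, $1/n\le x\le2/n$ and $x<y<1$. Then $(1-x)^{n-2}\ge\edr^{-2}$, and $t=(y-x)/(1-x)$ satisfies $ny/2\le1+nt\le2ny$. From \eqref{eq:moment} and Lemma~\ref{lem:bin},
\begin{equation}\label{eq:average}
\int_{1/n}^{2/n}A(x)\,\frac{\ddr x}{x}\le n^{q+1}\int_{1/n}^{2/n}\frac{T(x)}{g(x)}\,\ddr x\le C .
\end{equation}
We use this twice. First, by \eqref{eq:TA} and the Cauchy--Schwarz inequality,
\[
\log\frac{T(1/n)}{T(2/n)}=\int_{1/n}^{2/n}\frac{\ddr x}{xA(x)}\ge\frac{(\log2)^2}{C}.
\]
Iterating along powers of $2$, we find $\delta>0$ such that $T(y)\le C(x/y)^\delta T(x)$ for $0<x\le y\le1/2$.

Second, \eqref{eq:average} and monotonicity give $T(2/n)\le Cn^{-q}g(1/n)$. With $n=\lfloor1/x\rfloor$, this yields $T(4x)\le Cx^qg(x)$ for $x<1/8$. Therefore, for $8x\le y<1$,
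\[
y^qg(y)\le C\,T(y/2)\le C(x/y)^\delta\,T(4x)\le C(x/y)^\delta x^qg(x).
\]
The range $x\le y<8x$ is covered by monotonicity. So \eqref{eq:gbound} holds with $b=q+\delta$.
\end{proof}

Under regular variation we obtain the asymptotic behavior on both sides of the threshold, and at the threshold itself.

\begin{prop}\label{prop:rv}
Assume $(R_\gamma)$ with $0\le\gamma\le1$. If $\gamma<1/(q+1)$, then
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}\E[S_n^q]=m_q(\gamma):=\sum_{k=1}^\infty\{k^q-(k-1)^q\}\,\frac{k!}{(1/\gamma)_k}<\infty,
\end{equation}
with the convention $m_q(0)=0$. If $\gamma\ge1/(q+1)$, then
\begin{equation}\label{eq:growth}
\E[S_n^q]\sim q\,\Gamma(1/\gamma)\,A(1/n)\to\infty .
\end{equation}
\end{prop}

\begin{proof}
Suppose first that $\gamma<1/(q+1)$. Write $U_j=\tau_j/\tau_{n+1}$, where $\tau_1<\tau_2<\cdots$ are the points of a unit Poisson process. Then $U_1\to0$ almost surely, and $U_{k+1}/U_1$ does not depend on $n$. For $\gamma>0$, formulas \eqref{eq:rvg} and \eqref{eq:tail} and bounded convergence give
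\[
\P(S_n\ge k)\to\E[(\tau_1/\tau_{k+1})^\beta]=\frac{k!}{(1/\gamma)_k}.
\]
For $\gamma=0$, the slow variation of $\chi$ implies $u(tx)/u(x)\to\infty$ as $x\downarrow0$, for each $t>1$. By \eqref{eq:convex} we get $g(tx)/g(x)\to0$, so $\P(S_n\ge k)\to0$. In both cases $\gamma^*=\gamma$, so \eqref{eq:uniform} holds with some $b>q$. Dominated convergence now proves \eqref{eq:limit}.

Suppose next that $\gamma\ge1/(q+1)$, that is, $0\le\beta\le q$. By Fatou's lemma,
\[
\liminf_{x\downarrow0}A(x)=\liminf_{x\downarrow0}\int_1^{1/x}t^{q-1}\frac{g(tx)}{g(x)}\,\ddr t\ge\int_1^\infty t^{q-1-\beta}\,\ddr t=\infty .
\]
In view of \eqref{eq:TA}, it follows that $T$ is slowly varying at $0$.

The part of \eqref{eq:moment} with $x>1/2$ is at most $n^q\,\P(U_1>1/2)=n^q2^{-n}$. In the other part put $x=z/n$. This gives
\begin{equation}\label{eq:J}
\E[S_n^q]=\frac{n-1}{n}\int_0^{n/2}\Bigl(1-\frac zn\Bigr)^{n-2}J_n(z)\,\ddr z+o(1),\qquad
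J_n(z)=n\int_x^1D_n\Bigl(\frac{y-x}{1-x}\Bigr)\frac{g(y)}{g(x)}\,\ddr y .
\end{equation}
Fix $z>0$ and $\delta>0$, and split $J_n(z)$ at $y=Lx$. For $y>Lx$ the argument of $D_n$ lies in $[(1-1/L)y,\,y]$, and $ny>Lz$. By Lemma~\ref{lem:bin}, if $L$ is large enough this part of $J_n(z)$ lies between $1-\delta$ and $1+\delta$ times
\[
q\,n^q\,\frac{T(Lz/n)}{g(z/n)}\sim q\,z^\beta A(1/n).
\]
The part with $y\le Lx$ is at most $C(1+Lz)^{q+1}=o(A(1/n))$. Hence $J_n(z)/A(1/n)\to qz^\beta$.

To dominate this ratio for $0<z\le n/2$, split instead at $y=\max\{2x,1/n\}$. By Lemma~\ref{lem:bin},
\[
J_n(z)\le C(1+z)^{q+1}+C\,A(1/n)\,\frac{g(1/n)}{g(z/n)} .
\]
The last fraction is at most $1$ for $z\le1$. For $1\le z\le n/2$ it is at most $Cz^{q+1}$, by Potter's bounds for $g$ on $(0,1/2]$. Since $(1-z/n)^{n-2}\le\edr^{-z/2}$ for $n\ge4$, dominated convergence applies in \eqref{eq:J}. We conclude that
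\[
\frac{\E[S_n^q]}{A(1/n)}\to q\int_0^\infty z^\beta\edr^{-z}\,\ddr z=q\,\Gamma(1/\gamma).\qedhere
\]
\end{proof}

It remains to show that regular variation is necessary for convergence. No assumption is made on the law of $w$ in the next statement.

\begin{prop}\label{prop:converse}
Let $f$ be one of the following functions on the nonnegative integers:
\begin{enumerate}
\item[\rm(I)] $f(j)=j(j-1)\cdots(j-q+1)$, with $q$ a positive integer;
\item[\rm(II)] $f(j)=j^q$, with $q=2$;
\item[\rm(III)] $f(j)=j^q$, with $0<q<1$.
\end{enumerate}
If $\E[f(S_n)]\to m<\infty$, then $(R_\gamma)$ holds for some $\gamma\in[0,1/(q+1))$.
\end{prop}

\begin{proof}
Put $d_k=f(k)-f(k-1)$, so that $0\le d_k\le Ck^{q-1}$. Since $j^q\le C(1+f(j))$, the moments $\E[S_n^q]$ are bounded. By Proposition~\ref{prop:bounded}, the bounds \eqref{eq:gbound} and \eqref{eq:uniform} hold for some $b>q$, which we fix.

\medskip\noindent\emph{Step 1: scaling limits.}
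The functions $\chi_s(v)=\chi(sv)/\chi(s)$ are analytic on $\operatorname{Re}v>0$. The inequality $|1-\edr^{-z}|\le\min\{2,|z|\}$, valid for $\operatorname{Re}z\ge0$, gives $|\chi_s(v)|\le C(1+|v|)$. By Montel's theorem this family is relatively compact for locally uniform convergence. Let $\K$ be the nonempty compact set of its limit points as $s\downarrow0$. We have to prove that $\K$ consists of a single function $v^\gamma$, with $\gamma<1/(q+1)$.

On $(0,\infty)$ every $\Psi\in\K$ is positive, nondecreasing and concave, $-\Psi''$ is nonincreasing, and $\Psi(1)=1$. For each $v>0$ the function $\Psi_v=\Psi(v\,\cdot)/\Psi(v)$ also belongs to $\K$.

\medskip\noindent\emph{Step 2: an equation for each limit.}
Let $\Psi=\lim_j\chi_{s_j}\in\K$ and $x_j=\chi(s_j)$. For $0<x<y$, put $r_j(x,y)=g(x_jy)/g(x_jx)$ if $x_jy<1$, and $r_j(x,y)=0$ otherwise. These functions take values in $[0,1]$, are monotone in each variable, and satisfy $r_j(x,y)=r_j(x,z)r_j(z,y)$ for $x<z<y$. Apply Helly's theorem to $r_j(\cdot,z)$ and $r_j(z,\cdot)$ for all rational $z>0$. Along a subsequence, $r_j$ then converges pointwise to a function $r$ with
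\begin{equation}\label{eq:rbound}
0\le r(x,y)\le\min\{1,\,C(x/y)^b\}.
\end{equation}

Fix $\lambda>0$ and take $n=\lfloor\lambda/x_j\rfloor$. By \eqref{eq:density}, the density of $(U_1,U_{k+1})/x_j$ converges pointwise to the probability density
\[
\lambda^2\edr^{-\lambda y}\frac{(\lambda(y-x))^{k-1}}{(k-1)!},\qquad 0<x<y .
\]
By Scheff\'e's lemma and \eqref{eq:tail}, $\P(S_n\ge k)$ converges to the integral of $r$ against this density. The bound \eqref{eq:uniform} allows us to multiply by $d_k$ and sum. Thus, for every $\lambda>0$,
\begin{equation}\label{eq:master}
m=\lambda^2\iint_{0<x<y}\edr^{-\lambda x}D(\lambda(y-x))\,r(x,y)\,\ddr x\,\ddr y,
\qquad D(z)=\edr^{-z}\sum_{k\ge1}d_k\frac{z^{k-1}}{(k-1)!}.
\end{equation}
If $r$ is replaced by $(x/y)^b$, the right side becomes $\sum_kd_k\,k!/(1+b)_k$, which is finite.

We now invert the Laplace transforms in \eqref{eq:master}. Let $R_l(x)=\int_x^\infty(y-x)^{l-1}r(x,y)\,\ddr y$. In case (I) we have $D(z)=qz^{q-1}$, so that
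\begin{equation}\label{eq:I}
R_q(x)=\frac{m\,x^q}{q\cdot q!}\qquad\text{for a.e. }x>0 .
\end{equation}
In case (II) we have $D(z)=1+2z$, so that
\begin{equation}\label{eq:II}
2R_2(x)=\frac{mx^2}{2}-\int_0^xR_1(z)\,\ddr z\qquad\text{for a.e. }x>0 .
\end{equation}
In case (III), write $j^q=\int_0^1(1-\theta^j)\,\rho(\ddr\theta)$, where $\rho$ is the image of $q\,t^{-1-q}\,\ddr t/\Gamma(1-q)$ under $t\mapsto\edr^{-t}$. With $\eps=1-\theta$ we have $D(z)=\int\eps\,\edr^{-\eps z}\rho(\ddr\theta)$. The substitution $s=\theta x+\eps y$ leads to
\begin{equation}\label{eq:III}
\int_0^1H_\theta(s)\,\rho(\ddr\theta)=ms\qquad\text{for a.e. }s>0,
\end{equation}
where
\begin{equation}\label{eq:H}
H_\theta(s)=\int_0^s r\Bigl(x,\frac{s-\theta x}{\eps}\Bigr)\,\ddr x
=s\int_0^1r(st,sy_{t,\theta})\,\ddr t,\qquad y_{t,\theta}=\frac{1-\theta t}{\eps}.
\end{equation}
The last integrand is at most $C(t/y_{t,\theta})^b$. This bound is integrable for $\ddr t\,\rho(\ddr\theta)$, by the remark after \eqref{eq:master}.

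\medskip\noindent\emph{Step 3: the constant limit.}
Suppose that $\Psi$ is not constant. Being analytic, concave and nondecreasing, it satisfies $\Psi'>0$ on $(0,\infty)$. Put $h=\Psi'\circ\Psi^{-1}$. Since $g(x_jx)=(x_j/s_j)\,\chi_{s_j}'(\chi_{s_j}^{-1}(x))$, we get
\begin{equation}\label{eq:rh}
r(x,y)=\frac{h(y)}{h(x)}>0\qquad\text{for }x<y\text{ in }\Psi((0,\infty)).
\end{equation}
Then \eqref{eq:master} gives $m>0$.

Suppose instead that $\Psi\equiv1$. Then $u(x_jy)/s_j\to\infty$ for every $y>1$. By \eqref{eq:convex} with $z=x_j$, we have $r(x,y)=0$ whenever $x<1<y$. In particular $R_l(x)\le(1-x)^l$ for $x<1$. We claim that $m=0$.
\begin{itemize}
\item In case (I), let $x\uparrow1$ in \eqref{eq:I}.
\item In case (II), the right side of \eqref{eq:II} is continuous and is $O((1-x)^2)$ as $x\uparrow1$. Its left derivative at $1$ is therefore zero, and this derivative equals $m$.
\item In case (III), we have $t<1<y_{t,\theta}$ for $t,\theta\in(0,1)$, so $r(st,sy_{t,\theta})=0$ for $s$ close enough to $1$. By dominated convergence, the left side of \eqref{eq:III} tends to $0$ as $s\to1$.
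\end{itemize}
Consequently, if $m=0$ then $\K=\{1\}$, which is $(R_0)$. From now on $m>0$, so that $\K$ contains no constant function.

\medskip\noindent\emph{Step 4: consequences of compactness.}
The continuous functional $\Psi\mapsto\Psi'(1)$ has a positive minimum on $\K$. Applying this to $\Psi_v$ gives $v\Psi'(v)/\Psi(v)\ge c$. So every $\Psi\in\K$ maps $(0,\infty)$ onto itself, and \eqref{eq:rh} holds for all $0<x<y$. Define
\[
\eta(x)=-\frac{xh'(x)}{h(x)},\qquad x>0 .
\]
If $\Psi''$ vanished at one point, it would vanish everywhere by monotonicity and analyticity. Then $h$ would be constant, contrary to \eqref{eq:rbound}. Hence $\eta>0$.

Replacing $\Psi$ by $\Psi_v$ replaces $h$ by a multiple of $h(\Psi(v)\,\cdot)$, and $\eta$ by $\eta(\Psi(v)\,\cdot)$. Both $\eta(1)$ and $\eta'(1)$ are polynomials in $1/\Psi'(1)$, $\Psi''(1)$ and $\Psi'''(1)$, so they are continuous on $\K$. It follows that $\eta(x)$ and $x\eta'(x)$ are bounded on $\K\times(0,\infty)$. It also follows that the supremum and the infimum of $\eta(x)$ over this set are each attained at a pair $(\Psi,1)$.

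Since $s\,\partial_s\,r(sx,sy)=\{\eta(sx)-\eta(sy)\}\,r(sx,sy)$, the first two derivatives of $r(sx,sy)$ with respect to $\log s$ are bounded by $C(x/y)^b$. Therefore \eqref{eq:I}--\eqref{eq:III} hold everywhere in their respective cases, and the differentiations under the integral sign made below are legitimate.

\medskip\noindent\emph{Step 5: maximum principles.}
We prove in each case that $\eta$ is constant on $\K\times(0,\infty)$.

\smallskip\noindent\emph{Case} (I). Choose $\Psi$ such that $\eta(1)=\beta$ is the supremum of $\eta$ on $\K\times(0,\infty)$, or its infimum. By \eqref{eq:I}, the integral $\int_1^\infty(t-1)^{q-1}r(x,xt)\,\ddr t$ does not depend on $x$. Differentiating at $x=1$, we find
\[
\int_1^\infty(t-1)^{q-1}\{\beta-\eta(t)\}\,r(1,t)\,\ddr t=0 .
\]
The integrand has constant sign, so $\eta=\beta$ on $[1,\infty)$. Hence
\[
m=q\cdot q!\int_1^\infty(t-1)^{q-1}t^{-\beta}\,\ddr t .
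\]
At most one $\beta$ satisfies this equation, so the supremum and the infimum coincide.

\smallskip\noindent\emph{Case} (II). Put $X(x)=R_1(x)/x$ and $Y(x)=R_2(x)/x^2$, and let a dot denote $x\,\ddr/\ddr x$. These functions are positive and smooth. From \eqref{eq:rh} and \eqref{eq:II},
\[
\dot X=-1+(\eta-1)X,\qquad \dot Y=-X+(\eta-2)Y,\qquad X+4Y+2\dot Y=m .
\]
The last two identities give $\eta=(m+X)/(2Y)$. The first then becomes
\begin{equation}\label{eq:X}
\dot X=(1+X)\Bigl(\frac{\Phi(X)}{Y}-1\Bigr),\qquad \Phi(z)=\frac{z(m+z)}{2(1+z)},
\end{equation}
and $\Phi$ is increasing on $(0,\infty)$.

By \eqref{eq:rbound} and dominated convergence, $Y(1)$ is continuous on $\K$. As in Step 4, $Y$ attains a maximum $Y_+$ and a minimum $Y_-$ on $\K\times(0,\infty)$. At the maximum, $\dot Y=0$, $X=m-4Y_+$ and $\dot X=-2\ddot Y\ge0$. So \eqref{eq:X} gives $Y_+\le\Phi(m-4Y_+)$. In the same way $Y_-\ge\Phi(m-4Y_-)$. Therefore
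\[
Y_+\le\Phi(m-4Y_+)\le\Phi(m-4Y_-)\le Y_- .
\]
Thus $Y$ is constant on $\K\times(0,\infty)$, and so are $X$ and $\eta$.

\smallskip\noindent\emph{Case} (III). Write $y=(s-\theta x)/\eps$. For $0\le x\le s$ this point stays in $[s,s/\eps]$, and $1/h(x)\to0$ as $x\downarrow0$ by \eqref{eq:rbound}. Differentiating the first integral in \eqref{eq:H}, we get
\[
H_\theta'(s)=1+\frac1\eps\int_0^s\frac{h'(y)}{h(x)}\,\ddr x,\qquad
H_\theta''(s)=\frac{h'(s)}{\eps\,h(s)}+\frac1{\eps^2}\int_0^s\frac{h''(y)}{h(x)}\,\ddr x .
\]
Set $s=1$, so that $\theta x+\eps y=1$ and $\ddr y/\ddr x=-\theta/\eps$. Integration by parts gives
\[
\eps\theta\,H_\theta''(1)=\eps\,\eta(1)-\int_0^1\eta(x)\eta(y)\,\frac{r(x,y)}{xy}\,\ddr x .
\]
As $x$ runs from $0$ to $1$, the ratio $h(y)/h(x)$ runs from $0$ to $1$. Integrating its derivative shows that
\[
\eps=\int_0^1\{\eps y\,\eta(x)+\theta x\,\eta(y)\}\,\frac{r(x,y)}{xy}\,\ddr x .
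\]
Combining these two identities with $\theta x+\eps y=1$, we arrive at
\begin{equation}\label{eq:maxp}
\eps\theta\,H_\theta''(1)=\int_0^1\Bigl[\eps y\,\eta(x)\{\eta(1)-\eta(y)\}+\theta x\,\eta(y)\{\eta(1)-\eta(x)\}\Bigr]\frac{r(x,y)}{xy}\,\ddr x .
\end{equation}
Choose $\Psi$ such that $\eta(1)=\beta$ is the supremum or the infimum of $\eta$. The two terms in the bracket then have one and the same sign, for all $x$ and $\theta$. On the other hand, \eqref{eq:III} gives $\int H_\theta''(1)\,\rho(\ddr\theta)=0$. So, for $\rho$-almost every $\theta$, we have $\eta=\beta$ on $(0,1)$ and on $(1,1/\eps)$. Since $\rho$ charges every interval $(1-\delta,1)$, it follows that $\eta=\beta$ on $(0,\infty)$.

Thus $r(x,y)=(x/y)^\beta$, and \eqref{eq:master} gives $m=\sum_kd_k\,k!/(1+\beta)_k$. At most one $\beta$ satisfies this equation, so again the supremum and the infimum coincide.

\medskip\noindent\emph{Step 6: conclusion.}
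In all three cases there is a constant $\beta$ such that $\eta\equiv\beta$ for every $\Psi\in\K$. By \eqref{eq:rbound}, $\beta\ge b>q$. Each $\Psi$ solves an equation $\Psi'=c\,\Psi^{-\beta}$ with $\Psi(0+)=0$ and $\Psi(1)=1$. Hence $\Psi(v)=v^\gamma$ with $\gamma=1/(1+\beta)<1/(q+1)$.
\end{proof}

Putting Propositions~\ref{prop:bounded}, \ref{prop:rv} and \ref{prop:converse} together, we reach the main result.

\begin{thm}\label{thm:main}
Let $(p_1,\ldots,p_n)$ be obtained by normalizing i.i.d.\ weights with a fixed law on $(0,\infty)$, and let $q>0$ be real.
\begin{enumerate}
\item[\rm(i)] The sequence $\E[S_n^q]$ is bounded if and only if $\gamma^*<1/(q+1)$.
\item[\rm(ii)] If $(R_\gamma)$ holds with $0\le\gamma<1/(q+1)$, then $\E[S_n^q]$ converges to the number $m_q(\gamma)$ in \eqref{eq:limit}. For an integer $q=k$ and $\gamma>0$, this is the finite value in \eqref{eq:llp}.
\item[\rm(iii)] If $(R_\gamma)$ holds with $1/(q+1)\le\gamma\le1$, then $\E[S_n^q]\to\infty$ and
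\[
\E[S_n^q]\sim q\,\Gamma\Bigl(1+\frac1\gamma\Bigr)\,n^{q+1}s_n\int_{s_n}^\infty(1-\phi(s))^{q-1}\,\phi'(s)^2\,\ddr s,
\]
where $s_n$ is defined by $\phi(s_n)=1-1/n$.
\item[\rm(iv)] The following statements are equivalent:
\begin{enumerate}
\item[\rm(a)] $\Fb$ is regularly varying with index $-\gamma$ for some $\gamma\in[0,1/(q+1))$;
\item[\rm(b)] the moments of $S_n$ of all orders in $(0,q]$ have finite limits.
\end{enumerate}
If $q\le1$ or $q=2$, they are equivalent to the existence of a finite limit of $\E[S_n^q]$. If $q$ is an integer, they are equivalent to the existence of a finite limit of $\E[S_n(S_n-1)\cdots(S_n-q+1)]$.
\end{enumerate}
\end{thm}

\begin{proof}
Part (i) is Proposition~\ref{prop:bounded}, and the convergence in (ii) is \eqref{eq:limit}. The same dominated convergence applies to the factorial moment of any integer order $l\le q$. Its limit is $0$ if $\gamma=0$. If $\gamma>0$, we have $k!/(1/\gamma)_k=k\int_0^1z^\beta(1-z)^{k-1}\,\ddr z$, and the limit is
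\[
l\int_0^1z^\beta\sum_{k\ge l}\frac{k!}{(k-l)!}(1-z)^{k-1}\,\ddr z
=l\cdot l!\int_0^1z^{\beta-l-1}(1-z)^{l-1}\,\ddr z
=\frac{(l!)^2}{(\frac1\gamma-l-1)_l}.
\]
Expanding a power in falling factorials gives the value in \eqref{eq:llp}.

Part (iii) is \eqref{eq:growth}, after the substitution $y=\chi(s)$ in $T(1/n)$ and the use of $g(1/n)\sim\gamma/(ns_n)$ from \eqref{eq:rvg}.

In (iv), statement (a) implies all the others by what has just been proved. If (b) holds, Proposition~\ref{prop:converse} applied to the order $\min\{q,1\}$ gives $(R_\gamma)$ for some $\gamma<1$. Then (iii) forces $\gamma<1/(q+1)$, which is (a). The remaining implications are Proposition~\ref{prop:converse}.
\end{proof}

We do not know whether the convergence of $\E[S_n^q]$ alone implies (a) when $1<q<2$ or $q>2$.
\\[1ex]
The theorem sharpens \eqref{eq:llp} already in the stable case. There $g(x)=\gamma(1-x)\{-\log(1-x)\}^{-\beta}$, and \eqref{eq:growth} becomes
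\[
\E[S_n^q]\sim
\begin{cases}
q\,\Gamma(q+1)\,\log n&\text{if }\gamma=\frac1{q+1},\\[6pt]
\displaystyle q\,\Gamma(1/\gamma)\,n^{q+1-1/\gamma}\int_0^\infty(1-\edr^{-t})^{q-1}\edr^{-2t}\,t^{1-1/\gamma}\,\ddr t&\text{if }\frac1{q+1}<\gamma<1 .
\end{cases}
\]
For example, $\E[S_n^2]\sim4\log n$ at $\gamma=1/3$, and $\E[S_n^3]\sim18\log n$ at $\gamma=1/4$. For $1/2<\gamma<1$, the mean satisfies
\[
\E[S_n]\sim\Gamma(1/\gamma)\,\Gamma(2-1/\gamma)\,(n/2)^{2-1/\gamma}.
\]

Unlike the finite limits, the critical rate depends on the slowly varying part of the tail. Let $\gamma=1/(q+1)$ and $\Fb(x)\sim x^{-\gamma}(\log x)^{\gamma\sigma}$. By \eqref{eq:rvg} we have $g(x)\sim c\,x^{-q}(\log(1/x))^\sigma$, so that
\[
\frac{\E[S_n^q]}{q\,\Gamma(q+1)}\sim
\begin{cases}
(1+\sigma)^{-1}\log n&\text{if }\sigma>-1,\\
\log n\,\log\log n&\text{if }\sigma=-1,\\
C(\log n)^{-\sigma}&\text{if }\sigma<-1 .
\end{cases}
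\]

Bounded moments need not converge. If $\Fb(x)=2^{-\gamma\lfloor\log_2x\rfloor}$ for $x\ge1$, with $0<\gamma<1/3$, then $\gamma^*=\gamma$ but $\Fb$ is not regularly varying. By (i) and (iv), both $\E[S_n]$ and $\E[S_n^2]$ are bounded, and neither has a limit.
\\[1ex]
Finally, Proposition~\ref{prop:tail} concerns a single value of $n$, so it also applies to the model of \cite{kll}. Take $\phi=\edr^{-\psi/n}$, where $\psi$ is the Laplace exponent of a driftless subordinator with infinite L\'evy measure. With the decreasing function $h=\psi'\circ\psi^{-1}$, we have $g(x)=(1-x)\,h(-n\log(1-x))/n$. Use R\'enyi's representation $-\log(1-U_{k+1})=\sum_{i=0}^k\xi_i/(n-i)$, in which the $\xi_i$ are independent standard exponential variables. The factor $(1-U_{k+1})/(1-U_1)$ in \eqref{eq:tail} can be absorbed into the densities of $\xi_1,\ldots,\xi_k$, which gives
\[
\P(S_n\ge k)=\Bigl(1-\frac kn\Bigr)\,
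\E\left[\frac1{h(\xi_0)}\,h\Bigl(\xi_0+\sum_{i=1}^k\frac{n\,\xi_i}{n-i+1}\Bigr)\right],\qquad 1\le k\le n-1 .
\]
Both factors are nondecreasing in $n$. By monotone convergence, every moment of $S_n$ of real order $q>0$ increases to the corresponding moment of the limit law, finite or not. So the convergence of moments in \cite[Theorem~3]{kll} holds without the boundedness condition imposed there.

\end{document}
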